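# Convergent or Universal: A Dichotomy for Risk-Based Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex risk measures generate a large family of gradient aggregators for multi-objective optimization (MOO), including MGDA and capped MGDA. They share one guaranteed rate of approach to Pareto stationarity, but that guarantee does not say whether the iterates converge. For a single polynomial objective, Łojasiewicz's theorem ensures that bounded runs do. We show that with several objectives this can fail completely. If the envelope of the risk measure is curved anywhere, the aggregator is *universal*: on polynomial objectives, from an open set of initial points, its iterates can follow any prescribed dissipative polynomial differential equation forever, with vanishing error. This includes limit cycles and the Lorenz system. If the envelope is a polytope, bounded runs on tame objectives converge. The two cases classify all tame coherent risk measures, and all tame convex risk measures whose penalty grows at least quadratically. In particular, with three or more objectives, capping the MGDA weights in the $\ell_p$ norm, $1<p\le\infty$, guarantees convergence only for $p=\infty$.

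## 1 Introduction

Gradient-based MOO trains one model against several losses by merging their gradients into a single direction. Its theory usually certifies that a measure of Pareto stationarity becomes small. One would also like the model to settle down.

For one objective, this is well understood. Bounded runs of gradient descent converge on polynomial, analytic and, more generally, tame functions (Łojasiewicz, 1984; Kurdyka, 1998; Absil et al., 2005). For several objectives, Hu, Ho and Yu (2026) showed that every convex risk measure defines an aggregator with an $O(1/\sqrt T)$ stationarity rate. They used conditional value-at-risk (CVaR) to derive capped MGDA. Each of these aggregators decreases a fixed scalarization at every step, so it is natural to expect all of them to inherit Łojasiewicz's theorem.

We determine which of them do. The deciding object is the *envelope*, the set of weight vectors that the risk measure does not penalize. Our contributions are:

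- **Universality (Theorem 1, the main result).** Any aggregator with a curved envelope can reproduce any dissipative polynomial dynamics, using polynomial objectives and three extra variables. Smaller or diminishing steps do not prevent this, as long as their sum diverges.
- **An exact criterion (Corollary 1).** For a tame envelope with a quadratically growing penalty, Łojasiewicz's theorem holds if and only if the envelope is a polytope. The convergent half (Theorem 2) adapts Kurdyka's method and completes the classification.
- **Consequences (Section 4.3).** CVaR and Kullback–Leibler (KL) *penalties* are convergent. KL *constraints*, $\ell_2$ caps, and steepest descent for the semidefinite order are universal.

## 2 Related Works

**Gradient aggregation.** MGDA (Fliege and Svaiter, 2000; Désidéri, 2012) was extended to general ordering cones by Graña Drummond and Svaiter (2005). Convergence of iterates or trajectories is known under convexity (Graña Drummond and Svaiter, 2005; Attouch et al., 2015), and under an assumed Łojasiewicz-like inequality (Wang et al., 2021). The class studied here comes from Hu et al. (2026).

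**Tame optimization.** The scalar convergence theorem extends to many descent methods (Attouch et al., 2013; Josz, 2023) and to tame sweeping processes (Daniilidis and Drusvyatskiy, 2017). The classical non-convergent gradient trajectories (Palis and de Melo, 1982; Absil et al., 2005) rely on functions that oscillate infinitely often. In our examples, both the objectives and the update rule can be semialgebraic.

**Universal dynamics.** Theorem 1 is in the spirit of Smale's (1976) embedding of arbitrary dynamics into competitive systems. We borrow two standard devices: slow passage through a saddle-node bottleneck (Strogatz, 1994), and creating drift by periodic switching (Sussmann and Liu, 1991). The new step is to make a polynomial problem perform this switching by itself, infinitely often.

## 3 Preliminaries

### 3.1 Risk-based aggregation

Let $f=(f_1,\dots,f_m)$ be $C^1$, let $J=[\nabla f_1,\dots,\nabla f_m]$, and let $\Delta$ be the probability simplex. A point $w$ is *Pareto stationary* if $J(w)\lambda=0$ for some $\lambda\in\Delta$.

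A convex risk measure with $s(0)=0$ has the form
$$s(x)=\max_{\lambda\in\Delta}\{-\langle\lambda,x\rangle-\Omega(\lambda)\},$$
where the penalty $\Omega:\Delta\to[0,\infty]$ is closed and convex with minimum $0$ (Föllmer and Schied, 2002). Its *envelope* is $\Lambda=\{\Omega=0\}$. The direction of Hu et al. (2026) minimizes $s(J^\top d)+\frac12\|d\|^2$. In dual form, with $J_t=J(w_t)$, the algorithm is
$$
\lambda_t\in\arg\min_{\lambda\in\Delta}\ \tfrac12\|J_t\lambda\|^2+\Omega(\lambda),\qquad d_t=J_t\lambda_t,\qquad w_{t+1}=w_t-\eta_td_t. \tag{1}
$$
First-order optimality gives
$$
\langle J_t\mu,d_t\rangle\ge\|d_t\|^2+\Omega(\lambda_t)\qquad\text{for all }\mu\in\Lambda. \tag{2}
$$

A *run* is a sequence (1) with $\eta_t>0$ and $\sum_t\eta_t=\infty$. It is *regular* if it stays in a closed ball on which every $\nabla f_l$ is $L$-Lipschitz, and $\eta_t\le1/L$.

We assume throughout that, for some $\kappa>0$,
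$$
\Omega(\lambda)\ge\kappa\operatorname{dist}(\lambda,\Lambda)^2. \tag{G}
$$
This is automatic for coherent risk measures, where $\Omega\in\{0,\infty\}$, and for strongly convex penalties.

**Definition 1 (Curved Envelope).** The envelope is *curved* if its support function $H(p)=\max_{\lambda\in\Lambda}\langle p,\lambda\rangle$ is $C^2$ near some point at which $\nabla^2H\ne0$.

### 3.2 Tame sets and functions

*Tame* means definable in an o-minimal expansion of the real field. This covers semialgebraic objects and those built using $\exp$ and $\log$ (Wilkie, 1996). We use the following facts (van den Dries, 1998).

- First-order definitions preserve tameness. Tame subsets of $\mathbb R$ are finite unions of points and intervals.
- A tame function on $(0,1)$ is $C^1$, and constant or strictly monotone, near $0$.
- A tame function on $\mathbb R^m$ is $C^2$ on a dense open set with finitely many components.
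- A tame family of nonempty sets has a tame selection.
- Every point in the closure of a tame set is the limit of a tame curve in that set (*curve selection*).

## 4 A Dichotomy for Risk-Based Aggregation

We state the results, describe the construction, and then give examples. Omitted proofs are in the appendix.

### 4.1 Which risk measures make the iterates converge

Call a vector field $X$ on $\mathbb R^n$ *dissipative with radius $R$* if $\langle X(x),x\rangle<0$ whenever $\|x\|=R$.

**Theorem 1 (Universality of Curved Envelopes).** Suppose $\Lambda$ is curved. Let $X$ be a polynomial vector field on $\mathbb R^n$, dissipative with radius $R$. There are polynomials $f_1,\dots,f_m$ on $\mathbb R^n\times\mathbb R^3$ and a constant $C$ with the following property.

For every $\delta>0$ there is a nonempty open set $\mathcal O\subset\mathbb R^3$ such that every run starting in $\{\|x\|\le R\}\times\mathcal O$ with $\eta_t\le1$ satisfies:

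1. The run stays in the ball of radius $R+1$, and all its accumulation points are locally Pareto optimal.
2. There are times $0=t_0<t_1<\cdots$ and numbers $\delta\ge h_j\downarrow0$ with $\sum_jh_j=\infty$, such that the first $n$ coordinates $x_t$ obey
$$
\begin{aligned}
\|x_{t_{j+1}}-x_{t_j}-h_jX(x_{t_j})\|&\le Ch_j^{5/4},\\
\|x_t-x_{t_j}\|&\le Ch_j^{3/4}\qquad(t_j\le t\le t_{j+1}).
\end{aligned}\tag{3}
$$

Thus the run executes Euler's method for $\dot x=X(x)$ over an infinite horizon. If $\Phi$ is the flow of $X$, Gronwall's inequality gives
$$
\|x_{t_l}-\Phi_{h_j+\dots+h_{l-1}}(x_{t_j})\|\le C_T\,h_j^{1/4}\qquad\text{whenever }h_j+\dots+h_{l-1}\le T.
$$
After a change of time, $x_t$ is therefore an asymptotic pseudotrajectory of $X$ (Benaïm and Hirsch, 1996). The Lorenz field is one admissible choice, since a translation makes it dissipative.

Multiplying the objectives by a semialgebraic $C^2$ cutoff makes them globally smooth and bounded below without changing these runs. With a small constant step, the stationarity guarantee of Hu et al. (2026) then applies to them.

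Polyhedral envelopes behave in the opposite way.

**Theorem 2 (Convergence for Polyhedral Envelopes).** Suppose $\Lambda$ is a polytope and $f$ is tame. Then every regular run has finite length and converges to a Pareto stationary point.

For tame envelopes there is no third case.

**Corollary 1 (Dichotomy).** If $\Lambda$ is tame, the following are equivalent:

- (a) $\Lambda$ is a polytope.
- (b) Every regular run on every tame problem converges.
- (c) Every regular run on every polynomial problem converges.

If these fail, then $\Lambda$ is curved and Theorem 1 applies.

### 4.2 Constructing a problem with prescribed dynamics

Near a curved point, a planar projection of $\Lambda$ resembles the parabolic region
$$\Gamma=\{(\alpha,\beta):\beta\ge\alpha^2/2\}.$$
Consider the losses $\rho^3V+\alpha\rho^2W+\beta\rho U$, indexed by $(\alpha,\beta)\in\Gamma$, where $\rho,U>0$. They are all positive exactly when $UV>W^2/2$. Their $\rho$-derivatives are all positive exactly when $UV>2W^2/3$.

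Between these thresholds, every loss would be lower at $\rho=0$, but starting to move there raises some loss. We use this gap to hold the iterates almost still at chosen angles of a spiral.

Let $U,V,W$ depend on an angle $\phi$. The radial and angular derivatives of the losses at $\rho=1$ are
$$
P=3V+2\alpha W+\beta U,\qquad Q=V'+\alpha W'+\beta U'. \tag{4}
$$

**Lemma 1 (A Spiral with Gates).** For every $k\ge1$ there are *gates* $\pi/3<\vartheta_1<\dots<\vartheta_k<\pi/2$ and $\pi$-periodic trigonometric polynomials $U>0$, $V>0$ and $W$ such that:

- (i) At each gate, $3UV<2W^2$. Moreover, with $\xi=\phi-\vartheta_i$, we have $V'=-\xi^2+O(|\xi|^3)$ and $U',W'=O(|\xi|^3)$.
- (ii) If $\phi$ is not a gate modulo $\pi$, and $q>0$, then $Q<0$ at every minimizer of $q^2P^2+Q^2$ over $\Gamma$.

Part (ii) makes the angle advance, and part (i) makes it linger at the gates. While it lingers at gate $i$, we let further variables $y$ descend a potential $g_i$ of our choice.

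Given polynomials $g_1,\dots,g_k$ on $\mathbb R^N$, let $\Psi_a(y)$, $0\le a\le k$, be the path that starts at $y$ and follows $-\nabla g_i$ during $a\in[i-1,i]$. Let $\Sigma$ be the set of nonzero $z\in\mathbb R^2$ whose argument lies in $[0,\pi/4]$ modulo $\pi$.

**Proposition 1 (Switching Between Gradient Flows).** Suppose $\Lambda$ is curved, and let $Y\subset\mathbb R^N$ be compact. There are polynomial objectives in $(y,z)\in\mathbb R^N\times\mathbb R^2$, a function $\mathcal R(z)\asymp\|z\|$, and constants $r_*,C>0$ and $\theta\in(0,1)$ with the following property.

Suppose a run with $\eta_t\le1$ is at $(y,z)$, where $z\in\Sigma$, $\|z\|\le r_*$, and the path $\Psi_a(y)$ exists and stays in $Y$. Then the run later reaches a point $(y^+,z^+)$ with
$$
z^+\in\Sigma,\qquad\mathcal R(z^+)\le\theta\,\mathcal R(z),\qquad\|y^+-\Psi_k(y)\|\le C\|z\|.
$$
Until then, $\|z_t\|\le C\|z\|$, and $y_t$ stays within $C\|z\|$ of the path.

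Theorem 1 follows by choosing the potentials so that $\Psi_k$ performs one Euler step for $X$ and slightly reduces the size of the next one.

### 4.3 Examples: convergent and universal

Suppose $m\ge3$. Let $D$ be tame, continuous and strictly convex on $\Delta$, and let $\min D<c<\max D$. Every point with $D=c$ is an extreme point of $\{D\le c\}$. There are infinitely many such points, since they separate a simplex of dimension at least two. So $\{D\le c\}$ is not a polytope, and Corollary 1 gives the following table.

| Aggregator ($m\ge3$) | Envelope | Behavior |
|---|---|---|
| Linear scalarization | one point | convergent |
| MGDA | $\Delta$ | convergent |
| Capped MGDA, finite mixtures of CVaRs | polytope | convergent |
| Entropic risk (KL penalty), $\ell_2$-regularized MGDA | one point | convergent |
| $\ell_p$-capped MGDA, $1<p<\infty$ | $\lVert\lambda\rVert_p\le c$, with $m^{1/p-1}<c<1$ | **universal** |
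| Entropic value-at-risk (Ahmadi-Javid, 2012) | $\mathrm{KL}(\lambda,\mathbf 1/m)\le c$, with $0<c<\log m$ | **universal** |

For $m=2$, every envelope is a polytope.

**Vector optimization.** Consider the method of Graña Drummond and Svaiter (2005) for a tame proper ordering cone, with a base of the dual cone as generating set. An invertible linear change of objectives places that base inside $\Delta$, and the direction becomes that of (1). Hence Łojasiewicz's theorem holds for this direction exactly when the cone is polyhedral. It fails for second-order cones of dimension at least three and for semidefinite cones of order at least two.

## 5 Conclusion

Risk-based aggregators with the same stationarity guarantee can have very different long-run behavior. A polyhedral envelope forces convergence on tame problems, while one curved point permits arbitrary dissipative polynomial dynamics. This gives a theoretical reason to choose CVaR over rounded caps.

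The universality result is a worst-case statement. Its objectives have high degree and non-isolated optima, the simulated dynamics slows down over time, and we make no claim about generic objectives. Condition (G) cannot be dropped from Theorem 2 (Remark 1), and classifying flatter penalties remains open.

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 1

It suffices to obtain (i) together with the following property away from the gates:
$$
Q<0\text{ at every minimizer of }|P|\text{ over }\Gamma. \tag{5}
$$
Such minimizers exist, because $U>0$ makes $P$ coercive on $\Gamma$.

To see that (5) implies (ii), let $(P^*,Q^*)$ be the values at a minimizer of $|P|$, and $(P,Q)$ the values at a minimizer of $q^2P^2+Q^2$. Optimality gives
$$q^2P(P^*-P)+Q(Q^*-Q)\ge0.$$
The first term is nonpositive and $Q^*<0$, so $Q>0$ is impossible. If $Q=0$, then $P=0$ or $P=P^*$. The point then minimizes $|P|$, contradicting (5).

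**Step 1: smooth functions without gates.** Work modulo $\pi$. Put
$$e=\tfrac1{18}\cos2\phi,\qquad A=\{e\le0\}=[\pi/4,3\pi/4],\qquad I=[\pi/3,2\pi/5].$$
Choose a smooth periodic $b\ge1$ with $b'\ge0$ on $A$, $b'=0$ on $I$, and $b'=1$ on $[\pi/2,3\pi/4]$. Then $b'>e'$ on $A$.

For a constant $K>0$, choose a smooth periodic $U>0$ that is constant on $I$ and has $U'/U=-K$ outside $A$. This is possible because $U$ is unrestricted on $A\setminus I$. Set
$$W=bU^2,\qquad V=\tfrac13(e+2b^2)U^3>0.$$
With $\nu=\alpha/U+2b$, substitution into (4) gives
$$
\frac P{U^3}=e+\frac{\nu^2}2+\frac{\beta-\alpha^2/2}{U^2},\qquad
\frac Q{U^3}=\frac{e'-2bb'}3+b'\nu+\frac{U'}U\cdot\frac P{U^3}.
$$

On $A$, minimizers of $|P|$ have $P=0$, so $\nu^2\le-2e\le1/9$. Therefore $Q/U^3\le(e'-b')/3<0$.

Outside $A$, the minimizer has $\nu=0$ and $P=U^3e$, so $Q/U^3=(e'-2bb')/3-Ke$. The compact set $\{e'-2bb'\ge0\}$ is disjoint from $A$, so $e$ has a positive lower bound on it. For large $K$, property (5) thus holds at every angle.

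**Step 2: inserting gates.** On $I$, the functions $U$ and $W$ are constant, $V'<0$, and $3UV<2W^2$. Choose $k$ interior points $\vartheta_i$ of $I$. Modify $V$ smoothly in the interior of $I$ so that $V'=-(\phi-\vartheta_i)^2$ near each $\vartheta_i$, and $V'<0$ at all other points of $I$.

The range of $V$ on $I$ is unchanged, so $V>0$ and $3UV<2W^2$ persist. Since $Q=V'$ on $I$, both (i) and (5) hold.

**Step 3: trigonometric polynomials.** Put
$$\sigma(\phi)=\prod_i\sin^2(\phi-\vartheta_i).$$
The function $Q/\sigma$ extends continuously across the gates. It is negative at every minimizer of $|P|$, at every angle.

Approximate $(U,V,W)$ in $C^3$ by $\pi$-periodic trigonometric polynomials with the same derivatives through order three at the gates. To do so, take Fourier partial sums and correct the finitely many derivatives with a fixed Hermite interpolation basis. Property (i) is preserved, as is positivity for close approximations. By Taylor's formula, $(U',V',W')/\sigma$ converges uniformly.

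Along the approximation, minimizers of $|P|$ are uniformly bounded, and their limits minimize the limiting $|P|$. By compactness, every sufficiently close approximation has $Q/\sigma<0$ at all these minimizers. This proves (5). ∎

### A.2 Proof of Proposition 1

**Step 1: parabolic coordinates on the envelope.** Choose $p$ as in Definition 1, and $u$ with $u^\top\nabla^2H(p)u=1$. Put
$$\lambda^0=\nabla H(p)\in\Lambda,\qquad\alpha(\lambda)=\langle u,\lambda-\lambda^0\rangle,\qquad\beta(\lambda)=\langle p,\lambda^0-\lambda\rangle.$$
For every $\lambda\in\Lambda$,
$$a\,\alpha(\lambda)-\beta(\lambda)\le H(p+au)-H(p)-a\langle u,\lambda^0\rangle=a^2/2+o(a^2).$$
Equality holds at $\lambda=\nabla H(p+au)$. At that point $\alpha=a+o(a)$, and hence $\beta=a^2/2+o(a^2)$.

Define the *scaled coordinates* $(\tilde\alpha,\tilde\beta)=(\alpha/\rho,\beta/\rho^2)$. As $\rho\downarrow0$, we obtain two facts.

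- **(S1)** For each fixed $a$, we have $a\tilde\alpha-\tilde\beta\le a^2/2+o(1)$ uniformly on $\Lambda$. The same holds at distance $o(\rho^2)$ from $\Lambda$.
- **(S2)** Every point of $\Gamma$ is a limit of scaled coordinates of points of $\Lambda$. We have shown this on the parabola, and convex combinations give the rest.

**Step 2: the objectives.** Take $U,V,W$ from Lemma 1, and $\sigma$ from its proof. By Hermite interpolation, choose $\pi$-periodic trigonometric polynomials $\chi,c_1,\dots,c_k$ with
$$\chi'(\vartheta_j)=-1,\qquad c_i(\vartheta_j)=\delta_{ij}/\pi,\qquad c_i'(\vartheta_j)=c_i''(\vartheta_j)=0.$$
In particular, $c_i'=O(\sigma)$. Fix an even integer $q\ge4$ exceeding the degrees of all these trigonometric polynomials.

Identify $\mathbb R^2$ with $\mathbb C$, write $z=re^{\mathrm i\phi}$, and put $\rho=r^q$. With $\mathbf e_l$ the vertices of $\Delta$, define
$$
\begin{aligned}
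v&=\rho^3V(\phi)+\rho^5\chi(\phi)+\rho^4r^{-2}\sum_ic_i(\phi)g_i(y),\\
f_l&=v+\alpha(\mathbf e_l)\,\rho^2W(\phi)+\beta(\mathbf e_l)\,\rho\,U(\phi).
\end{aligned}\tag{6}
$$
These are polynomials, because each even harmonic is multiplied by a larger even power of $r$.

Since $\alpha$ and $\beta$ are affine, $\langle\lambda,f\rangle=v+\alpha(\lambda)\rho^2W+\beta(\lambda)\rho U$ for $\lambda\in\Delta$. Its $y$-gradient does not depend on $\lambda$. Its $z$-gradient is
$$
\frac{\rho^3}{r^2}(q\hat P+\mathrm i\hat Q)\,z,\qquad\hat P=P+O(r),\qquad\hat Q=Q+\rho^2\chi'+O(r\sigma). \tag{7}
$$
Here $P$ and $Q$ are evaluated at $(\tilde\alpha,\tilde\beta)$, and the error terms do not depend on $\lambda$.

All estimates in this proof are for small $r$. They are uniform in $\phi$, in the step sizes, and in $y$ within distance $1$ of $Y$. By (7), the weight in (1) minimizes
$$
\frac{\rho^6}{2r^2}(q^2\hat P^2+\hat Q^2)+\Omega(\lambda). \tag{8}
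$$

**Step 3: the aggregated direction.** We claim that every minimizer of (8) satisfies
$$
-\hat Q\asymp\sigma+\rho^2,\qquad\hat P=O(|\hat Q|). \tag{9}
$$

Comparison with $\lambda^0$ gives $\hat P,\hat Q=O(1)$ and $\Omega(\lambda)=O(\rho^6/r^2)$. By (G), $\operatorname{dist}(\lambda,\Lambda)=O(\rho^3/r)=o(\rho^2)$. Apply (S1) with $\pm a$, where $a=1+2\max|W/U|$, to get $\tilde\beta\ge a|\tilde\alpha|-O(1)$. Together with $P=O(1)$, this shows that $(\tilde\alpha,\tilde\beta)$ is bounded.

*Near a gate.* For any bounded scaled coordinates, Lemma 1(i) and (7) give
$$
-\hat Q=(\xi^2+\rho^2)\bigl(1+O(|\xi|+r)\bigr). \tag{10}
$$
At the gate, $P$ is positive at $(0,0)$, while $\min_\Gamma P=3V-2W^2/U<0$. By (S2) and convexity of $\Lambda$, for small $|\xi|$ and $r$ there is $\lambda^*\in\Lambda$ with bounded scaled coordinates and $\hat P(\lambda^*)=0$.

Comparing with $\lambda^*$ in (8), and applying (10) to $\lambda^*$, gives $\hat P=O(\xi^2+\rho^2)$ at the minimizer. So (9) holds in a fixed neighborhood of the gates.

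*Away from the gates.* Take any sequence with $r\to0$ and with angles outside that neighborhood. Pass to a subsequence along which the angle and the minimizer's scaled coordinates converge. By (S1), the limit lies in $\Gamma$. By (S2) and comparison in (8), it minimizes $q^2P^2+Q^2$ over $\Gamma$. Lemma 1(ii) gives $\lim\hat Q<0$.

Hence $\hat Q$ is bounded above by a negative constant in this region when $r$ is small. This completes (9).

**Step 4: one half-turn.** By symmetry under $z\mapsto-z$, assume the initial angle lies in $[0,\pi/4]$. Let $\bar r$ be the initial radius. Follow the run until $\phi\ge\pi$, stopping earlier if it leaves the region where the estimates hold. The bounds below exclude an early stop when $\bar r$ is small.

Write $[a]_t=a_{t+1}-a_t$ and $\varepsilon_t=\eta_t\rho_t^3/r_t^2$. By (7),
$$z_{t+1}=z_t\bigl(1-\varepsilon_t(q\hat P+\mathrm i\hat Q)\bigr).$$
Taking logarithms and using (9),
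$$
[\log r]_t+\mathrm i[\phi]_t=-\varepsilon_t(q\hat P+\mathrm i\hat Q)+O(\varepsilon_t^2\hat Q^2). \tag{11}
$$
Thus
$$
[\phi]_t=\varepsilon_t|\hat Q|\,(1+O(\varepsilon_t))>0,\qquad[\log r]_t=O([\phi]_t). \tag{12}
$$
It follows that $r_t\asymp\bar r$ throughout the half-turn. Also, $[\phi]_t\ge c\,\eta_t\bar r^{5q-2}$ for a constant $c>0$, so the half-turn ends after finitely many steps. Finally, $[\phi]_t=O(\rho_t^2)$, so it ends in $\Sigma$.

**Step 5: contraction.** Apply (2) with $\mu=\lambda^0$ and cancel the common $y$-part. Using (7) and (9), we get
$$3q^2V\hat P+V'\hat Q\ge\hat Q^2-O(r|\hat Q|).$$
With (9), (11) and (12), this yields
$$
[\log(\rho^3V)]_t=-\frac{\varepsilon_t}V\bigl(3q^2V\hat P+V'\hat Q\bigr)+O(\varepsilon_t^2\hat Q^2)\le\bigl(-c\,\sigma(\phi_t)+C\bar r\bigr)[\phi]_t.
$$
The half-turn covers $[\pi/4,\pi]$ with mesh $O(\bar r)$. So for small $\bar r$, the sum of the right side is at most a negative constant. Therefore $\mathcal R(z)=rV(\phi)^{1/(3q)}$ contracts by a fixed factor $\theta<1$.

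**Step 6: the motion of $y$.** By (6),
$$[y]_t=-\varepsilon_t\rho_t\sum_ic_i(\phi_t)\nabla g_i(y_t).$$
Call $\{|\phi-\vartheta_i|\le\bar r\}$ the $i$-th window. Outside the windows, $|\hat Q|\ge c\bar r^2$. By (12), the sum of $\varepsilon_t\rho_t$ over all steps there is $O(\bar r^{q-2})=O(\bar r)$.

Inside window $i$, let $\varrho$ be the value of $\rho$ on entry. Then $\rho_t=\varrho(1+O(\bar r))$, and (10) and (12) give
$$\varepsilon_t\rho_t=(1+O(\bar r))\,\frac{\varrho\,[\phi]_t}{\xi_t^2+\varrho^2}.$$
The function $\varrho/(\xi^2+\varrho^2)$ has logarithmic derivative at most $1/\varrho$ in absolute value, and the mesh is $O(\varrho^2)$. So the sum over the window is
$$(1+O(\bar r))\cdot2\arctan(\bar r/\varrho)=\pi+O(\bar r).$$

In this window, $c_j(\phi_t)=\delta_{ij}/\pi+O(\bar r)$. Hence $y$ follows an Euler scheme for $-\nabla g_i$ with total time $1+O(\bar r)$, mesh $O(\bar r)$, and total perturbation $O(\bar r)$.

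The windows are visited in order. Gronwall's inequality, applied in each, shows that $y_t$ stays within $O(\bar r)$ of the path $\Psi_a(y)$ and ends within $O(\bar r)$ of $\Psi_k(y)$. ∎

### A.3 Proof of Theorem 1

**Step 1: the potentials.** Let $y=(x,\tau)\in\mathbb R^n\times\mathbb R$. Define polynomials $S_0,\dots,S_{6n}$ in $x$ by starting with $S_0=0$ and appending, for each $l=1,\dots,n$, the six terms
$$X_l,\quad x_l,\quad0,\quad1,\quad x_lX_l,\quad0.$$
Here subscripts denote coordinates. Since the terms $\nabla(S_i^2-S_{i-1}^2)$ telescope,
$$
\begin{aligned}
\sum_i\frac{S_{i-1}+S_i}2\nabla(S_i-S_{i-1})
&=\frac12\sum_i(S_{i-1}\nabla S_i-S_i\nabla S_{i-1})\\
&=\frac12\sum_l\bigl(X_l\nabla x_l-x_l\nabla X_l+\nabla(x_lX_l)\bigr)=X.
\end{aligned}\tag{13}
$$
Take $k=6n+1$ and, for a constant $M>0$ chosen below,
$$g_i=\tfrac13\tau^3(S_i-S_{i-1})\quad(i\le6n),\qquad g_k=\tfrac M{24}\tau^6.$$

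With $\zeta=1/\tau$, the flow of $-\nabla g_i$ for $i\le6n$ is
$$\dot\zeta=S_i-S_{i-1},\qquad\dot x=-\tfrac13\zeta^{-3}\nabla(S_i-S_{i-1}).$$
Start from $\|x\|\le R$ and small $\tau>0$. During these $6n$ phases, $\zeta$ changes by $O(1)$ and $x$ changes by $O(\tau^3)$. At time $a\in[0,1]$ of phase $i$, therefore,
$$\zeta=\tau^{-1}+(1-a)S_{i-1}+aS_i+O(\tau^3),$$
where the polynomials are evaluated at the starting point. Consequently,
$$\zeta^{-3}=\tau^3-3\tau^4\bigl((1-a)S_{i-1}+aS_i\bigr)+O(\tau^5).$$

Now integrate $\dot x$ over the phases. The $\tau^3$ terms cancel because $S_{6n}=S_0$. By (13), the $\tau^4$ terms sum to $\tau^4X(x)$.

The net change in $\zeta$ over these phases is $O(\tau^3)$. So $\zeta^4$ changes by $O(1)$, with a constant independent of $M$. The final phase fixes $x$ and adds exactly $M$ to $\zeta^4$. For large fixed $M$, the endpoint $(x',\tau')=\Psi_k(x,\tau)$ thus satisfies
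$$
x'=x+\tau^4X(x)+O(\tau^5),\qquad2\le(\tau')^{-4}-\tau^{-4}\le2M. \tag{14}
$$

**Step 2: iteration.** Apply Proposition 1 with $Y=\{\|x\|\le R+1,\ |\tau|\le1\}$. For small $\tau_*\le\min\{1,\delta^{1/4}\}$, let
$$\mathcal O=\{(\tau,z):0<\tau<\tau_*,\ \ 0<\|z\|<\tau^7,\ \ 0<\arg z<\pi/4\}.$$
Let $t_j$ be the time after $j$ applications of the proposition, and put $h_j=\tau_{t_j}^4$. We prove inductively that $t_j$ exists, that $z_{t_j}\in\Sigma$ and $\tau_{t_j}>0$, and that
$$
\|x_{t_j}\|\le R,\qquad\mathcal R(z_{t_j})\le\theta^j\mathcal R(z_0),\qquad j\le h_j^{-1}-h_0^{-1}\le(2M+1)j. \tag{15}
$$

Given (15), for $\tau_*$ small independently of $j$,
$$\|z_{t_j}\|\,\tau_{t_j}^{-6}\le C\tau_0\,\theta^j\bigl(1+(2M+1)j\bigr)^{3/2}\le1.$$
So Proposition 1 applies again, with error $O(\tau_{t_j}^6)$ in $(x,\tau)$. This error changes $\tau^{-4}$ by only $O(\tau_{t_j})$. Together with (14) and the $O(\tau^3)$ bound on the motion of $x$, we obtain (3) and
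$$1\le h_{j+1}^{-1}-h_j^{-1}\le2M+1.$$

It remains to keep $x$ in the ball. For some $c>0$, we have $\langle X(x),x\rangle\le-c$ on the shell $R-c\le\|x\|\le R$. If $x_{t_j}$ is in this shell, (3) gives
$$\|x_{t_{j+1}}\|^2\le\|x_{t_j}\|^2-2ch_j+O(h_j^{5/4})\le R^2.$$
Otherwise $\|x_{t_j}\|<R-c$, and the displacement is less than $c$. This closes the induction.

Thus $h_j\downarrow0$, and (15) gives $\sum_jh_j=\infty$. The bounds between the times $t_j$ keep the entire run in the ball of radius $R+1$.

**Step 3: accumulation points.** By (15) and Proposition 1, $z_t\to0$. All objectives vanish on $\{z=0\}$. At nearby points with $z\ne0$,
$$\langle\lambda^0,f\rangle=\rho^3(V+O(r))>0,$$
so at least one objective is positive. Every accumulation point is therefore locally Pareto optimal. ∎

**Remark 1.** Take a curved set $\Lambda'\subset\Delta$, and define $\lambda^0$ and $\beta$ from it as in Section A.2. Let $\Omega=\beta^5$ on $\Lambda'$, and $\Omega=\infty$ elsewhere. The envelope of this penalty is the single point $\lambda^0$.

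The proofs above still apply, with (S1) and (S2) used for $\Lambda'$. Indeed, minimizers of (8) lie in $\Lambda'$. Every comparison point has penalty $O(\rho^{10})$, which is negligible against $\rho^6r^{-2}(\sigma+\rho^2)^2$. This aggregator is therefore universal, so Theorem 2 fails without (G).

### A.4 Proof of Theorem 2

Let $B$ be the ball containing the run, and put $E_t^2=\|d_t\|^2+\Omega(\lambda_t)$. By (2) and the descent lemma, each $\langle\mu,f\rangle$ with $\mu\in\Lambda$ decreases by at least $\eta_tE_t^2/2$ at step $t$.

For the vertices $\mu^i$ of $\Lambda$, define
$$F_i=\langle\mu^i,f\rangle-\lim_t\langle\mu^i,f(w_t)\rangle,\qquad a_t=\min_iF_i(w_t).$$
Then $a_t\downarrow0$ and $a_t-a_{t+1}\ge\eta_tE_t^2/2$.

Let $\gamma_\Lambda(w)=\min_{\mu\in\Lambda}\|J(w)\mu\|$. Projecting $\lambda_t$ onto $\Lambda$ and using (G) gives $\gamma_\Lambda(w_t)\le CE_t$. If some $a_t=0$, the run has stopped at a Pareto stationary point. So assume all $a_t>0$.

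**Step 1: a comparison curve.** Consider the compact sets
$$Z(a,\delta)=\{w\in B:\ \min_iF_i(w)=a,\ \ \max_iF_i(w)\le\delta\}.$$
For each $\delta>0$, we have $w_t\in Z(a_t,\delta)$ for large $t$. By tameness, $Z(a,\delta)$ is nonempty for all small $a>0$. Select tamely a minimizer $w(a,\delta)$ of $\gamma_\Lambda$ on it, and set $\bar w(\delta)=\lim_{a\downarrow0}w(a,\delta)$.

We have $0\le F_i(\bar w(\delta))\le\delta$. Hence, on some interval $(0,\delta_1)$, the curve $\bar w$ is continuous and each $F_i\circ\bar w$ is either zero or strictly increasing. Fix $\delta_0\in(0,\delta_1)$. For each $\delta\in(\delta_0,\delta_1)$ and all small $a>0$, it follows that
$$
F_i(w(a,\delta))\ge F_i(\bar w(\delta_0))+a\qquad\text{for all }i. \tag{16}
$$

So the triples $(a,\delta,w(a,\delta))$ with $a>0$, $\delta>\delta_0$ and (16) accumulate at $(0,\delta_0,\bar w(\delta_0))$. Curve selection gives a tame curve of such triples tending to this point. Parametrize it by its first coordinate, as $(a,\delta(a),\omega(a))$.

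**Step 2: finite length.** Each $(F_i\circ\omega)'(a)$ has a limit, possibly infinite, as $a\downarrow0$. By (16) and the mean value theorem, that limit is at least $1$. There are finitely many vertices, so for small $a$,
$$\langle J(\omega(a))\mu,\omega'(a)\rangle\ge\tfrac12\qquad\text{for all }\mu\in\Lambda.$$
Since $Z(a,\delta_0)\subset Z(a,\delta(a))$, we conclude that $2\|\omega'(a_t)\|\,\gamma_\Lambda(w_t)\ge1$ for large $t$.

The function $2\|\omega'\|$ is integrable near $0$, because the coordinates of $\omega$ are bounded and monotone there. It is also monotone near $0$, so it has a nonincreasing integrable majorant $\psi$. For large $t$,
$$\eta_tE_t\le C\psi(a_t)\,\eta_tE_t^2\le2C\psi(a_t)(a_t-a_{t+1})\le2C\int_{a_{t+1}}^{a_t}\psi.$$
Thus $\sum_t\eta_tE_t<\infty$, and the run has finite length. Since $\sum_t\eta_t=\infty$, we also have $\liminf_t\gamma_\Lambda(w_t)=0$. By continuity, the limit is Pareto stationary. ∎

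### A.5 Proof of Corollary 1

Theorem 2 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

Suppose $\Lambda$ is tame and not curved. Then $\nabla^2H=0$ on a dense open set with finitely many components. On that set, $\nabla H$ takes finitely many values $\mu^i\in\Lambda$, and $H(p)=\max_i\langle p,\mu^i\rangle$. By continuity this identity holds everywhere, so $\Lambda$ is a polytope.

If (a) fails, $\Lambda$ is therefore curved. Apply Theorem 1 with $R=2$ to the planar field
$$X(x)=(1-\|x\|^2)\,x+x^\perp,$$
where $x^\perp$ is $x$ rotated by a right angle. A sufficiently small constant step size makes the runs regular.

The field points into the annulus $\frac12\le\|x\|\le2$ along both boundary circles. For small $\delta$, the shell argument of Section A.3 shows that $x_{t_j}$ remains in this annulus if it starts there.

If $x_{t_j}$ converged to some $x_\infty$, then $X(x_\infty)\ne0$. By (3), for large $j$,
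$$\langle x_{t_{j+1}}-x_{t_j},X(x_\infty)\rangle\ge\tfrac12h_j\|X(x_\infty)\|^2.$$
This contradicts boundedness, since $\sum_jh_j=\infty$. So (c) fails, and it does so on an open set of initial points. ∎
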